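\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\op}{{\rm op}}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\title{The effective sample size in nonparametric drift estimation\\
from diffusions with correlated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the drift of a scalar diffusion from $N$ paths on a fixed interval $[0,T]$, driven by Brownian motions with correlation matrix $R$. For sparse $R$, Comte and Marie obtained on a projection space of dimension $m$ a variance term of order $m(NT)^{-1}(1+N^{-1}\sum_{i\ne k}|R_{i,k}|)$. We replace it by $(1+o(1))\|\sigma\|_\infty^2m/(T\tr R^{-1})$, with a remainder of order $(\log N)^c/N$. We need $R$ to be bounded and balanced and to have no correlation close to $\pm1$, but we assume neither sparsity nor a lower bound on its eigenvalues. We also prove an oracle inequality, and a minimax lower bound which is attained adaptively with the exact constant. The effective sample size is thus $\tr R^{-1}$, which exceeds $N$ unless the paths are independent. For some correlation matrices, every Lipschitz drift can be estimated at the parametric rate up to logarithms.
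\end{abstract}

\section{Introduction}

Let $X^1,\dots,X^N$ be the solutions of
\[
X_t^i=x_0+\int_0^tb(X_s^i)ds+\int_0^t\sigma(X_s^i)dB_s^i,\qquad t\in[0,T],
\]
where $(B^1,\dots,B^N)$ is a centered continuous Gaussian process, $\E(B_s^iB_t^k)=R_{i,k}(s\wedge t)$, and $R$ is a correlation matrix. The paths are observed continuously, $T$ is fixed and $N$ is large. The target is $b_I=b\mathbf 1_I$ for an interval $I$, bounded or not. The loss is measured with the empirical norm
\[
\|\tau\|_N^2:=\frac1{NT}\sum_{i=1}^N\int_0^T\tau(X_t^i)^2dt .
\]
Its expectation is $\|\tau\|_{f_T}^2=\int\tau^2f_T$, where $f_T$ is the time average of the densities of $X_t^1$.

For independent paths, projection and kernel estimators are studied by Comte and Genon-Catalot \cite{CGC}, Denis {\it et al.} \cite{DDM} and Marie and Rosier \cite{MR}. The correlated model is due to Comte and Marie \cite{CM}. They assume that all but $O(N^{1/2-6/p})$ of the Brownian motions are independent of their predecessors, for some $p\ge12$. On an $m$-dimensional space $\mathcal S_m$ satisfying a stability condition, their Theorem 1 bounds the risk of the truncated least squares estimator by
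\begin{equation}\label{old}
\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac{Cm}{NT}\Big(1+\frac1N\sum_{i\ne k}|R_{i,k}|\Big)+\frac CN .
\end{equation}
Their Theorem 2 is an adaptive version for bounded $\|R\|_\op$. Since then, Marie \cite{M} has treated correlated copies of a process with a deterministic trend, and Comte and Neubert \cite{CN} have used generalized least squares in a regression model with common noise.

In (\ref{old}), correlation is always a cost. Regression with a design independent of the errors suggests otherwise. There, dependence need not slow the rate (Yang \cite{Y}), and using the correlations reduces the variance (Xiao {\it et al.} \cite{XLCM}). In Wang \cite{W}, the variance is governed by the diagonal of the inverse covariance matrix. These results do not apply to diffusions, whose design is generated by the noise.

We show that, for a large class of matrices $R$, the right sample size is $\tr R^{-1}$.
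\begin{itemize}
\item Theorem \ref{T1} replaces (\ref{old}) by
\[
\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\Big(1+\frac1{\log N}\Big)\frac{\|\sigma\|_\infty^2\,m}{T\tr R^{-1}}+\frac{C(\log N)^c}N ,
\]
without sparsity and under a weaker stability condition. The smallest eigenvalue of $R$ may be arbitrarily small, and a version holds for singular $R$.
\item Theorem \ref{T2} is the corresponding oracle inequality.
\item Theorem \ref{T3} identifies the minimax risk on Sobolev ellipsoids, with its constant, whenever it dominates the remainder. Its order is $(\tr R^{-1})^{-2\beta/(2\beta+1)}$, which can be smaller than the risk for independent paths by a power of $N$.
\end{itemize}
Exact constants of this kind go back to Pinsker \cite{P}; see Efromovich and Pinsker \cite{EP} for heteroscedastic regression and Dalalyan \cite{D} for one ergodic path.

The main new tool is Lemma \ref{Loff}. It says that the off-diagonal part of the weighted empirical Gram operator gains half a derivative, even when the weight matrix has rank one. Its proof iterates It\^o's formula along the entrywise powers of $R$.

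The results have limits. The exponent $c$ is numerical but large, so the gain over (\ref{old}) concerns $m\ge(\log N)^c$, and we make no claim about moderate $N$. Our estimator uses $\sigma$ and $R$, which is not the case in \cite{CM}; note that the quadratic covariations of the paths reveal $R$, and $\sigma$ on the visited range. Finally, like (\ref{old}), our bounds do not give consistency when all the correlations equal a fixed $\rho>0$.

Section \ref{S2} explains where $\tr R^{-1}$ comes from. Section \ref{S3} contains the estimator and its risk bound, Section \ref{S4} the model selection procedure, and Section \ref{S5} the minimax result. The proofs are in Section \ref{S6}.

\section{Preliminary motivation in the parametric framework}\label{S2}

Take $\sigma=1$, $x_0=0$, $R$ invertible and $b=\theta\varphi$ with $\varphi$ known. The Fisher information at $\theta=0$ is
\[
\sum_{i,k}(R^{-1})_{i,k}\int_0^T\E(\varphi(B_t^i)\varphi(B_t^k))dt .
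\]
For $\varphi=1$ it equals $T\mathbf 1^*R^{-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^*$ and the star denotes transposition. This may be much smaller than $NT$.

For $\varphi(x)=x$ it equals $NT^2/2$, whatever $R$ is. In fact, the coordinates of $R^{-1/2}X$ are then $N$ independent Ornstein-Uhlenbeck processes. So no correlation matrix allows the slope to be estimated with a quadratic risk of smaller order than $1/N$.

A nonparametric risk is made of high frequencies, and these behave differently. Adding the informations for $\varphi(x)=\cos(ux)$ and $\varphi(x)=\sin(ux)$ gives
\[
\sum_{i,k}(R^{-1})_{i,k}\int_0^Te^{-u^2(1-R_{i,k})t}dt\ \xrightarrow[u\to\infty]{}\ T\tr R^{-1}.
\]
Since $\tr R=N$, we have $\tr R^{-1}\ge N$, with equality only if $R=\mathbf I$. This suggests a variance term $m/(T\tr R^{-1})$ and a remainder of order at least $1/N$. It also suggests weighting only the high frequencies by $R^{-1}$.

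\section{A weighted projection estimator of the drift function}\label{S3}

\subsection{The weight matrix}

Throughout, $N\ge3$ and $\preccurlyeq$ is the semidefinite order.

\begin{assumption}\label{A1}
For some $\mathfrak m\ge1$, the functions $b$ and $\sigma$ are $\mathfrak m$-Lipschitz, $|b(x_0)|\le\mathfrak m$ and $1/\mathfrak m\le\sigma\le\mathfrak m$.
\end{assumption}

\begin{assumption}\label{A2}
The matrix $W$ is symmetric and $WRW\preccurlyeq W$. With $N_W:=\tr W$, the integer $\kappa\ge\log N$ satisfies:
\begin{enumerate}
\item $\|R\|_\op\le\kappa$, and $|R_{i,k}|\le1-1/\kappa$ whenever $i\ne k$ and $W_{i,k}\ne0$;
\item $N\le\kappa N_W$, $\ \max_iW_{i,i}\le\kappa N_W/N$ and $\mathbf 1^*W\mathbf 1\le\kappa N_W$.
\end{enumerate}
\end{assumption}

Such a matrix $W$ is nonnegative. The main choice is $W=R^{-1}$. The second condition is the balance condition: the weight is concentrated neither on a few paths nor on their sum. In all the following examples one can take $\kappa=\lceil\log N\rceil$ for large $N$.

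\medskip\noindent{\bf Examples:}
\begin{enumerate}
\item If $\|R\|_\op$ is bounded, $W=\mathbf I/\|R\|_\op$ is allowed, with no other condition on $R$.
\item If the spectrum of $R$ lies in a fixed interval $[1/\mathfrak r,\mathfrak r]$, then $W=R^{-1}$ is allowed, because $1-|R_{i,k}|\ge1/\mathfrak r$ and $\|W\|_\op\le\mathfrak r$. For the matrix $R_{i,k}=\rho^{|i-k|}$ simulated in \cite{CM}, $N_W\sim N(1+\rho^2)/(1-\rho^2)$. At $\rho=0.9$, the variance term of independent paths is multiplied by about $19$ in (\ref{old}), and divided by about $9.5$ in Theorem \ref{T1}.
\item Let $R_{i,i\pm1}=1/2$, all other correlations being zero. This is the nearest neighbour model of \cite[Section 2]{CM} with parameter $1/2$. Then
\[
(R^{-1})_{i,k}=2(-1)^{i+k}\frac{(i\wedge k)(N+1-i\vee k)}{N+1},\qquad \tr R^{-1}=\frac{N(N+2)}3 .
\]
The diagonal entries are at most $(N+1)/2$. Since $R\mathbf 1=2\cdot\mathbf 1-(1/2,0,\dots,0,1/2)^*$, we also have $\mathbf 1^*R^{-1}\mathbf 1\le3N/2$. So $W=R^{-1}$ is allowed.
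\item Let $z\in\{-1,1\}^N$ have sum zero, let $e\in(0,1]$, and $R=((N-e)\mathbf I-(1-e)zz^*)/(N-1)$. No correlation exceeds $1/(N-1)$ in absolute value. The choice $W=R^{-1}$ is allowed, and $N_W=1/e+(N-1)^2/(N-e)$ takes every value in $[N,\infty)$. For $e=0$, $R$ is singular and $W=azz^*$ is allowed for every $a\ge1$.
\end{enumerate}

\subsection{The objective function}

Set
\[
A:=\frac N{N_W}W,\quad F(x):=\int_{x_0}^x\frac{du}{\sigma(u)},\quad Y^i:=F(X^i),\quad g:=\frac b\sigma\circ F^{-1},\quad Z_t^i:=\int_0^t\frac{dX_s^i}{\sigma(X_s^i)} .
\]
For a function $h$, let $h(Y_t)$ be the vector $(h(Y_t^i))_i$. Thus $dZ_t=g(Y_t)dt+dB_t$.

Let $D:=[-\kappa,\kappa)$. Functions on $D$ or on $I$ are extended by zero. For $\delta\in\{1,1/2,1/4,\dots\}$, a {\it $\delta$-cell} is an interval $[j\delta,(j+1)\delta)\subset D$ with $j\in\mathbb Z$, and $\Pi_\delta$ is the operator which averages a function over each $\delta$-cell. Fix a large numerical integer $q$ (see Lemma \ref{Lexp}). Let $\delta_0$ and $\delta_1$ be the largest powers of $1/2$ not exceeding $\kappa^{-q}$ and $N^{-1/2}$ respectively, and put
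\[
\lambda:=\kappa^q/N,\qquad \Pi:=\Pi_{\delta_0},\qquad \mathcal V:=\{\text{functions on $D$ which are constant on each $\delta_1$-cell}\}.
\]
Define $\widehat g\in\mathcal V$ by the square linear system
\begin{equation}\label{system}
\frac1N\int_0^T\big[(\Pi\phi)(Y_t)+A(\phi-\Pi\phi)(Y_t)\big]^*\big(dZ_t-\widehat g(Y_t)dt\big)=\lambda\int_D\phi\widehat g,\qquad\forall\phi\in\mathcal V .
\end{equation}
If the system is singular, or if its solution exceeds $N$ in supremum norm, set $\widehat g=0$.

The function $\overline b:=\sigma\cdot(\widehat g\circ F)$ is deliberately undersmoothed. It serves as the response in the objective function
\[
\gamma_N(\tau):=\|\tau\|_N^2-2\langle\tau,\overline b\rangle_N .
\]

\subsection{Risk bound on the projection estimator}

Let $(\varphi_1,\dots,\varphi_m)$ be any orthonormal family of $\LL(I,dx)$, with span $\mathcal S_m$ and Gram matrices
\[
\mathbf\Psi_m:=(\langle\varphi_j,\varphi_l\rangle_{f_T})_{j,l},\qquad\widehat{\mathbf\Psi}_m:=(\langle\varphi_j,\varphi_l\rangle_N)_{j,l}.
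\]
Let $\widehat b_m$ be the minimizer of $\gamma_N$ on $\mathcal S_m$, of least $\LL(I,dx)$-norm if there are several.

\begin{theorem}\label{T1}
There are a numerical constant $c$, and a constant $C$ depending only on $\mathfrak m$ and $T$, such that under Assumptions \ref{A1} and \ref{A2}, if $\|\mathbf\Psi_m^{-1}\|_\op\le\sqrt N$, then
\[
\E(\|\widehat b_m-b_I\|_N^2)\le\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\Big(1+\frac1{\log N}\Big)\frac{\|\sigma\|_\infty^2\,m}{TN_W}+\frac{C\kappa^c}N .
\]
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The stability condition of \cite{CM} bounds $L(m)\|\mathbf\Psi_m^{-1}\|_\op$ by a small multiple of $\sqrt{N/\log(NT)}$, where $L(m)=1\vee\sup_I\sum_j\varphi_j^2$. It implies ours when $NT\ge3$. If $I$ is compact, $f_T$ is bounded below on $I$ by Lemma \ref{Lone}, so for large $N$ there is no restriction on $m$.
\item If $I$ is compact, step functions on $m=\lceil N_W^{1/3}\rceil$ equal intervals give a risk of order $N_W^{-2/3}+\kappa^c/N$. In Example 3, and in Example 4 with $e\le N^{-3/2}$, every Lipschitz drift is therefore estimated with risk $O((\log N)^c/N)$. For this class, (\ref{old}) gives $N^{-2/3}$ at best.
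\end{enumerate}

\section{Model selection}\label{S4}

Let $(\varphi_1,\dots,\varphi_N)$ be orthonormal, so that $\mathcal S_1\subset\dots\subset\mathcal S_N$. Put
\[
\widehat{\mathcal M}_N:=\{m\le N:\|\widehat{\mathbf\Psi}_m^{-1}\|_\op\le\sqrt N/2\},\qquad\mathcal M_N:=\{m\le N:\|\mathbf\Psi_m^{-1}\|_\op\le\sqrt N/4\}.
\]
By convention both sets contain $0$, and $\mathcal S_0=\{0\}$. Choose
\[
\widehat m\in\arg\min_{m\in\widehat{\mathcal M}_N}\{-\|\widehat b_m\|_N^2+{\rm pen}(m)\},\qquad{\rm pen}(m):=\frac{8\|\sigma\|_\infty^2\,m}{TN_W}.
\]

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, with $c$ numerical and $C$ depending only on $\mathfrak m$ and $T$,
\[
\E(\|\widehat b_{\widehat m}-b_I\|_N^2)\le\min_{m\in\mathcal M_N}\Big\{3\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac{32\|\sigma\|_\infty^2\,m}{TN_W}\Big\}+\frac{C\kappa^c}N .
\]
\end{theorem}

\section{The exact minimax risk}\label{S5}

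In this section $I=[0,1]$, the loss is the squared Lebesgue norm $\|.\|^2$, and $x_0,\sigma,\mathfrak m,T$ are fixed. We use the cosine basis $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ of $\LL(I)$. Let $\mathcal B(\beta,Q)$ be the set of drifts satisfying Assumption \ref{A1} and $\sum_jj^{2\beta}\langle b,\varphi_j\rangle^2\le Q$. Recalling that $f_T$ depends on $b$, define
\[
v_b:=\frac{\sigma^2}{Tf_T},\qquad\mathfrak V(b):=\int_0^1v_b,\qquad
r_N(b):=\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\Big(\frac\beta{\beta+1}\cdot\frac{\mathfrak V(b)}{\tr R^{-1}}\Big)^{\frac{2\beta}{2\beta+1}} .
\]

We take $W=R^{-1}$ and apply to $y_j:=\langle\overline b,\varphi_j\rangle$ a penalized blockwise Stein rule, as in Cavalier and Tsybakov \cite{CT}. Let $j_0:=\kappa^{q+7}$ and $j_{k+1}:=\lceil(1+1/\kappa)j_k\rceil$. The blocks are the sets $\Lambda=\{j_k,\dots,j_{k+1}-1\}$ with $j_k\le\kappa^{-4}\sqrt N$. Let $\widehat f_T$ be the continuous occupation density, so that $\|\tau\|_N^2=\int\tau^2\widehat f_T$, and let $\widehat{\mathfrak V}:=\int_0^1\sigma^2/(T\widehat f_T)$. The estimator $\widetilde b$ has coefficients $y_j$ for $j<j_0$, coefficients
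\[
\Big(1-\frac{(1+1/\kappa)|\Lambda|\widehat{\mathfrak V}}{N_W|y_\Lambda|^2}\Big)_+y_\Lambda
\]
on each block $\Lambda$, and zero coefficients beyond. It depends on neither $\beta$ nor $Q$.

\begin{theorem}\label{T3}
Consider a sequence of invertible correlation matrices such that $W=R^{-1}$ satisfies Assumption \ref{A2} with $\kappa=N^{o(1)}$. Let $\beta>1$ and $Q>0$.
\begin{enumerate}
\item Uniformly in $b\in\mathcal B(\beta,Q)$, $\ \E_b(\|\widetilde b-b_I\|^2)\le(1+o(1))r_N(b)+O(\kappa^c/N)$, with $c$ numerical.
\item With the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\ \inf_{\widehat b}\sup_{b\in\mathcal B(\beta,Q)}\frac{\E_b(\|\widehat b-b_I\|^2)}{r_N(b)}\ge1 .
\]
\end{enumerate}
In particular, if $\tr R^{-1}=O(N^a)$ for some $a<1+1/(2\beta)$, this normalized minimax risk tends to $1$, and $\widetilde b$ attains the limit.
\end{theorem}

Within this class of matrices, independence is thus asymptotically the least favourable case. The exponent $1+1/(2\beta)$ is the one at which $r_N(b)$ reaches the order $1/N$ met in Section \ref{S2}.

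\section{Proofs}\label{S6}

The letter $c$ denotes numerical exponents, and $C$ denotes constants depending only on $\mathfrak m$ and $T$. Both may change from line to line. We write $a\lesssim a'$ for $a\le C\kappa^ca'$. An event holds {\it with high probability} (w.h.p.) if its complement has probability at most $Ce^{-\kappa^2/C}$. Since $\kappa\ge\log N$, this property is stable under intersections of $N^c$ events with common constants.

We always have $\|\widehat b_m\|_N\le\|\overline b\|_N\le\mathfrak mN$, and $\E(\|b\|_N^4)\le C$. This has two consequences. First, the complement of an event holding w.h.p. contributes at most $C/N$ to the risks. Second, Theorems \ref{T1} and \ref{T2} are trivial, after enlarging their constants, if $N\le C$ or $N\le\kappa^c$. So we assume throughout that $N\ge C$ and $N\ge\kappa^c$, with $C$ and $c$ as large as needed.

By the It\^o-Tanaka formula,
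\[
dY_t^i=\mu(Y_t^i)dt+dB_t^i,\quad Y_0^i=0,\qquad\mu:=(b/\sigma-\sigma'/2)\circ F^{-1},\qquad|\mu(y)|\le C(1+|y|).
\]
By Gronwall's lemma, all the paths $Y^i$ stay in $(-\kappa,\kappa)$ w.h.p. Let $L^i(y)$ be the local time of $Y^i$ at level $y$ and time $T$; it is continuous in $y$ (see \cite[Chapter VI]{RY}). Set
\[
\ell:=\E(L^1),\qquad\widehat\ell:=\frac1N\sum_iL^i,\qquad\widehat\ell_A:=\frac1N\sum_iA_{i,i}L^i,\qquad w:=\ell+\frac1N,\qquad\varpi:=\ell+\lambda .
\]
Then $\ell\circ F=T\sigma f_T$, and $\E(\widehat\ell_A)=\ell$ because $\tr A=N$. We write $\|h\|_w^2=\int_Dh^2w$, and likewise for $\varpi$. A norm without index is a Lebesgue $\LL$-norm.

For a matrix $S$, let $S^\circ$ be $S$ with its diagonal set to zero. Define
\[
\Gamma(h_1,h_2):=\frac1N\int_0^Th_1(Y_t)^*A^\circ h_2(Y_t)dt,\qquad\xi(\phi):=\frac1N\int_0^T(\phi-\Pi\phi)(Y_t)^*A\,dB_t\quad(\phi\in\mathcal V).
\]
Finally, let $P$ be the orthogonal projection of $\LL(D,\varpi)$ onto $\mathcal V$, and $\nu(\phi):=\xi(P\phi)$. Since $P$ is deterministic, $\nu(\phi)$ is the terminal value of a martingale. Its bracket at time $T$ is denoted by $\langle\nu(\phi)\rangle$.

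\subsection{Proof of Theorem \ref{T1}}

We need five lemmas. The first collects consequences of known inequalities. In Lemmas \ref{Lone}, \ref{Lloc} and \ref{Loff}, the constants depend on $b$ only through the growth bound on $\mu$.

\begin{lemma}\label{Ldev}
Let $x,s>0$.
\begin{enumerate}
\item[(i)] Let $f_i=f_i(B^i)$ be measurable functionals with $|f_i|\le a$ and $\sum_i\E(f_i^2)\le s$. Then
\[
\PP\Big(\Big|\sum_i(f_i-\E f_i)\Big|>\sqrt{2\kappa sx}+\kappa ax\Big)\le2e^{-x}.
\]
\item[(ii)] Let $\mathbf H^i$ be bounded continuous adapted $d\times d$ matrices and $\mathbf M=\sum_i\int_0^T\mathbf H^idB^i$. Let $\Upsilon$ be the larger of the operator norms of $\sum_i\int_0^T\mathbf H^i\mathbf H^{i*}dt$ and $\sum_i\int_0^T\mathbf H^{i*}\mathbf H^idt$. Then
\[
\PP(\|\mathbf M\|_\op\ge\sqrt{2\kappa sx},\ \Upsilon\le s)\le2de^{-x}.
\]
\item[(iii)] Let $M$ be a continuous vector martingale started at $0$, and $\Sigma$ a deterministic nonnegative matrix. Outside an event of probability $4e^{-x}$, the inequality $\langle M\rangle_T\preccurlyeq\Sigma$ implies
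\[
-\sqrt{\tr(\Sigma-\langle M\rangle_T)}-4\sqrt{x\|\Sigma\|_\op}\le|M_T|-\sqrt{\tr\Sigma}\le2\sqrt{x\|\Sigma\|_\op}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lone}
Let $p(y)$ be the probability that $Y^1$ visits $y$. Then $\E(L^1(y)^2)\le C$ for all $y$, $\ell\le1/N$ outside $D$, and $\ell$ is absolutely continuous with
\[
p\le C\kappa^7w\quad\text{and}\quad|\ell'|\le C\kappa^7w\quad\text{on }D.
\]
On a fixed bounded interval, $\ell$ is Lipschitz and bounded away from zero, with constants depending only on $\mathfrak m$, $T$ and the interval.
\end{lemma}

\begin{lemma}\label{Lloc}
W.h.p., both $l=\widehat\ell$ and $l=\widehat\ell_A$ satisfy $|l-\ell|\lesssim\sqrt{w/N}$ on $\mathbb R$, and $\osc_Jl\lesssim\sqrt\delta\sup_Jw$ on every $\delta$-cell $J$ with $\delta\ge1/N$. In particular $l\lesssim w$.
\end{lemma}

\begin{lemma}\label{Loff}
W.h.p., for all $h_1,h_2\in\LL(D)$ and all dyadic $\delta\in[1/N,1]$,
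\[
|\Gamma(h_1,h_2)|\lesssim\|h_1\|_w\|h_2\|_w,\qquad\text{and}\qquad|\Gamma(h_1,h_2)|\lesssim\sqrt\delta\,\|h_1\|_w\|h_2\|_w\quad\text{if }\Pi_\delta h_2=0 .
\]
\end{lemma}

\begin{lemma}\label{Lexp}
Put $\eps:=\kappa^{-4}$. There is a numerical $q$ such that, w.h.p., $\|\widehat g-g\|_\varpi\lesssim N^{-1/4}$ and, for all $\phi\in\LL(D)$,
\begin{gather}
|\langle\phi,\widehat g-g\rangle_\varpi-\nu(\phi)|\lesssim N^{-1/2}\|\phi\|_\varpi+N^{-3/4}\|\phi\|,\label{expansion}\\
N_W\langle\nu(\phi)\rangle\le(1+C\eps)\|\phi\|_\varpi^2.\label{bracket}
\end{gather}
If $W=R^{-1}$, then on the same event, with $h=P\phi-\Pi P\phi$,
\begin{equation}\label{bracketlow}
N_W\langle\nu(\phi)\rangle\ge(1-2\eps)\|h\|_\varpi^2-\lambda\|h\|^2 .
\end{equation}
\end{lemma}

\subsubsection{Steps of the proof}

We work on the events of the lemmas, with all paths in $D$. Since $2\sqrt{w/N}\le N^{-1/4}w+N^{-3/4}$, Lemma \ref{Lloc} gives
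\begin{equation}\label{norms}
\big|\|\tau\|_N^2-\|\tau\|_{f_T}^2\big|\le\eps\big(\|\tau\|_{f_T}^2+N^{-1/2}\|\tau\|^2\big),\qquad\forall\tau\in\LL(\mathbb R).
\end{equation}

Let $\tau\in\mathcal S_m$, so that $\|\tau\|^2\le\sqrt N\|\tau\|_{f_T}^2$. The function $\phi_\tau:=T^{-1}\mathbf 1_D\,(\sigma\tau)\circ F^{-1}$ satisfies
\[
\|\phi_\tau\|\le CN^{1/4}\|\tau\|_{f_T},\qquad\|\phi_\tau\|_\varpi^2\le\Big(\frac{\|\sigma\|_\infty^2}T+C\lambda\sqrt N\Big)\|\tau\|_{f_T}^2\le(1+\eps)\frac{\|\sigma\|_\infty^2}T\|\tau\|_{f_T}^2 .
\]
By the occupation formula, $\langle\tau,\overline b-b\rangle_N=\int\phi_\tau(\widehat g-g)\widehat\ell$. Since $|\widehat\ell-\varpi|\lesssim\sqrt{\varpi/N}$, replacing $\widehat\ell$ by $\varpi$ changes this integral by $\lesssim N^{-1/2}\|\phi_\tau\|\|\widehat g-g\|_\varpi$. So Lemma \ref{Lexp} yields
\begin{equation}\label{linear}
|\langle\tau,\overline b-b\rangle_N-\nu(\phi_\tau)|\lesssim N^{-1/2}\|\tau\|_{f_T}.
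\end{equation}

Put $\mathfrak s:=\|\sigma\|_\infty^2/(TN_W)\le C\kappa/N$. Let $(\tau_j)$ be an orthonormal basis of $\mathcal S_m$ for $\|.\|_{f_T}$. By (\ref{bracket}), the vector $(\nu(\phi_{\tau_j}))_j$ has bracket at most $(1+C\eps)\mathfrak s\mathbf I$. By Lemma \ref{Ldev}(iii), its norm is at most $(1+C\eps)\sqrt{\mathfrak s}(\sqrt m+2\kappa)$ w.h.p. Combine this with (\ref{norms}), (\ref{linear}) and $(a+a')^2\le(1+\eps)a^2+(1+1/\eps)a'^2$. W.h.p.,
\begin{equation}\label{chi}
\Delta_m^2:=\sup_{\tau\in\mathcal S_m,\ \|\tau\|_N\le1}\langle\tau,\overline b-b\rangle_N^2\le\Big(1+\frac1{\log N}\Big)\mathfrak sm+\frac{C\kappa^c}N .
\end{equation}
Since $\widehat b_m$ is the $\|.\|_N$-projection of $\overline b$ on $\mathcal S_m$, Pythagoras' theorem gives
\[
\|\widehat b_m-b_I\|_N^2=\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2+\Delta_m^2 .
\]
Taking expectations ends the proof.\qed

\subsubsection{Proof of Lemma \ref{Ldev}}

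(i) We use Theorem 1(i) of Chen {\it et al.} \cite{CDP}. If the covariance matrix of jointly Gaussian centered vectors $G_1,\dots,G_N$ is at most $\kappa$ times its block diagonal part, then $\E\prod_i\psi_i(G_i)\le\prod_i(\E\psi_i(G_i)^\kappa)^{1/\kappa}$ for all measurable $\psi_i\ge0$. This applies to the increments of the $B^i$ along a dyadic grid. By martingale convergence it extends to bounded functionals of the paths. Hence, for $\kappa a|\theta|<3$,
\[
\log\E e^{\theta\sum_i(f_i-\E f_i)}\le\frac1\kappa\sum_i\log\E e^{\kappa\theta(f_i-\E f_i)}\le\frac{\kappa s\theta^2}{2(1-\kappa a|\theta|/3)},
\]
and Chernoff's method concludes.

(ii) Let $\widetilde{\mathbf H}=\left(\begin{smallmatrix}0&\mathbf H\\\mathbf H^*&0\end{smallmatrix}\right)$, and write $B=R^{1/2}\overline B$ with $\overline B$ a standard Brownian motion. Then $\widetilde{\mathbf M}=\sum_k\int\mathbf K^kd\overline B^k$, where
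\[
\sum_k(\mathbf K^k)^2=\sum_{i,k}R_{i,k}\widetilde{\mathbf H}^i\widetilde{\mathbf H}^k\preccurlyeq\kappa\sum_i(\widetilde{\mathbf H}^i)^2 .
\]
For symmetric $\mathbf S,\mathbf K$ and a standard normal $G$, one has $\E\tr e^{\mathbf S+G\mathbf K}\le\tr e^{\mathbf S+\mathbf K^2/2}$ (Tropp \cite[Corollary 3.3 and Lemma 4.3]{Tr}). Successive conditioning gives
\[
\E\tr\exp\Big(\theta\widetilde{\mathbf M}-\frac{\theta^2}2\sum_k\int_0^T(\mathbf K^k)^2dt\Big)\le2d
\]
for simple integrands, and Fatou's lemma gives it in general. For $\theta=\sqrt{2x/(\kappa s)}$, the trace is at least $e^x$ on the event considered.

(iii) By stopping, we may assume that $\langle M\rangle_T\preccurlyeq\Sigma$ always. Let $M':=(\Sigma-\langle M\rangle_T)^{1/2}G$, with $G$ an independent standard Gaussian vector. Since $\E\exp({\rm i}a^*M_T+a^*\langle M\rangle_Ta/2)=1$ for all $a$, the vector $M_T+M'$ has law $\mathcal N(0,\Sigma)$. The norm of a vector with this law deviates from $\sqrt{\tr\Sigma}$ by more than $2\sqrt{x\|\Sigma\|_\op}$, on a given side, with probability at most $e^{-x}$ \cite[Lemma 1]{LM}. The upper bound follows because $|M_T+M'|\ge|M_T|$ with conditional probability at least $1/2$. For the lower bound, use $|M_T|\ge|M_T+M'|-|M'|$ and apply the Gaussian bound conditionally to $M'$.\qed

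\subsubsection{Proof of Lemma \ref{Lone}}

We drop the index $1$. Tanaka's formula gives $\E(L(y)^2)\le C$. Hence $\ell\le C\sqrt p$, which is at most $1/N$ outside $D$. We now treat $y\ge0$, the other side being symmetric. The same formula gives
\begin{equation}\label{ode}
\ell(y)=2\E(Y_T-y)_+-2\int_y^\infty\mu\ell,\qquad\text{so}\qquad\ell'(y)=2\mu(y)\ell(y)-2\PP(Y_T>y).
\end{equation}
Integrate this linear equation on $[y,y+\delta]$, with $\delta\le1$, and use $\ell(y+\delta)\ge0$. The same can be done at any time $t\le T$, and local times increase with time. Thus
\begin{equation}\label{low}
\ell(y)\ge2\delta e^{-C\delta(1+y)}\PP(Y_t>y+\delta),\qquad\forall t\le T .
\end{equation}
For bounded $y$, Girsanov's theorem, applied up to the exit from a bounded interval, bounds $\PP(Y_T>y+1)$ from below. So (\ref{ode}) and (\ref{low}) prove the last assertion.

Now let $y\le\kappa$, $\delta:=\kappa^{-3}$, $s:=T\kappa^{-4}$, $t_k:=ks$ and $Y'_k:=Y_{t_k}+B_{t_{k+1}}-B_{t_k}$. While $Y$ stays in $D$, the drift moves it by at most $a:=C\kappa s$ during one time step. By the reflection principle,
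\[
p(y)\le2\sum_{k<\kappa^4}\PP(Y'_k\ge y-a)+Ce^{-\kappa^2/C}.
\]
The standard normal tail $\overline\Phi$ has hazard rate at most $1+z_+$ at $z$. Hence, for each $C$ there is $C'$ such that $\overline\Phi(z)\le C'\overline\Phi(z+C/\kappa)+\overline\Phi(\kappa)$ for all $z$. Since $(\delta+2a)/\sqrt s\le C/\kappa$, conditioning on $Y_{t_k}$ gives
\[
\PP(Y'_k\ge y-a)\le C\PP(Y'_k>y+\delta+a)+e^{-\kappa^2/2}\le C\PP(Y_{t_{k+1}}>y+\delta)+Ce^{-\kappa^2/C}.
\]
By (\ref{low}), $p(y)\le C\kappa^7w(y)$. The bound on $\ell'$ follows from (\ref{ode}).\qed

\subsubsection{Proof of Lemma \ref{Lloc}}

{\bf Step 1: one path.} For a Brownian motion, $L_t^\star:=\sup_yL_t(y)$ is finite, continuous in $t$ and subadditive. The strong Markov property gives $\PP(L_T^\star\ge kx)\le\PP(L_T^\star\ge x)^k$, so $L_T^\star$ has an exponential tail. Up to the exit from $(-\kappa,\kappa)$, the law of $Y^i$ has a density with respect to Wiener measure whose second moment is at most $e^{C\kappa^2}$. By the Cauchy-Schwarz inequality, $\sup_yL^i(y)\le\overline L:=C\kappa^2$ w.h.p.

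On this event, with the path in $D$, Tanaka's formula gives for $y<y'$
\[
|L^i(y)-L^i(y')|\le C\kappa\overline L(y'-y)+2\Big|\int_0^T\mathbf 1_{(y,y']}(Y_t^i)dB_t^i\Big|,
\]
and the bracket of the integral is at most $\overline L(y'-y)$. Apply Lemma \ref{Ldev}(iii), with $x=(\kappa+k)^2$, to all neighbouring points of $2^{-k}\mathbb Z\cap[-\kappa,\kappa]$ and all $k\ge0$. Summing along dyadic expansions, we obtain w.h.p.
\begin{equation}\label{modulus}
|L^i(y)-L^i(y')|\lesssim\sqrt\delta\log(e/\delta)\quad\text{for all $i$ and all }|y-y'|\le\delta\le1 .
\end{equation}

\noindent{\bf Step 2: averages.} Fix $y\in D$ and apply Lemma \ref{Ldev}(i) to $f_i=A_{i,i}(L^i(y)\wedge\overline L)$, with $x=\kappa^2$. Here $f_i\le\kappa\overline L$ and $\E(f_i^2)\le\kappa^2\overline L\ell(y)$. The truncation changes $\E(L^i(y))$ by at most $1/N$. So $|\widehat\ell_A(y)-\ell(y)|\lesssim\sqrt{w(y)/N}$ w.h.p. This holds simultaneously on a grid of mesh $N^{-3}$, hence on $D$ by (\ref{modulus}) and Lemma \ref{Lone}. Outside $D$, $\widehat\ell_A=0$ and $\ell\le1/N$.

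Finally, $L^i$ vanishes on a cell $J$ unless $Y^i$ visits the endpoint $y_J$ of $J$ closest to $0$. By Lemmas \ref{Ldev}(i) and \ref{Lone}, w.h.p. the number of such paths is $\lesssim Nw(y_J)$, for all cells of length at least $1/N$. With (\ref{modulus}) and $A_{i,i}\le\kappa$, this bounds the oscillation. The proof for $\widehat\ell$ is the same.\qed

\subsubsection{Proof of Lemma \ref{Loff}}

Step 1 embeds $\Gamma$ in a sequence of operators, and Step 2 derives a recursion between them. Step 3 bounds the random terms of the recursion, Step 4 solves it, and Step 5 concludes. Pathwise bounds are stated on the event of Lemma \ref{Lloc}, with all paths in $D$.

\medskip\noindent{\bf Step 1.} By Lemma \ref{Lone}, $\log w$ is $C\kappa^7$-Lipschitz on $D$. Extend it by reflection to the circle $\mathbb T:=\mathbb R/4\kappa\mathbb Z$, mollify it at scale $\kappa^{-7}$, and call the result $-2\log\chi$. The smooth periodic function $\chi$ satisfies
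\[
1/C\le\chi^2w\le C\ \text{ on }D,\qquad\chi\le C\sqrt N,\qquad|\chi'|\le C\kappa^7\chi,\qquad|\chi''|\lesssim\chi .
\]
Split $D$ into intervals $J$ of length $\kappa^{-7}$. By Lemma \ref{Lone}, $\PP(Y_t^1\in J)\lesssim\inf_Jw$. Therefore
\begin{equation}\label{chi2}
\E(\chi(Y_t^1)^2)\lesssim1,\qquad\forall t\le T.
\end{equation}

Let $A_n:=(A_{i,k}R_{i,k}^n)_{i,k}$, with $A_0=A$. By Schur's product theorem, $A_n$ is nonnegative, and $(R_{i,k}^n)_{i,k}\preccurlyeq\kappa\mathbf I$ for $n\ge1$. Using Assumption \ref{A2} for $n=0$, and $\tr A=N$ for $n\ge1$, we get
\begin{equation}\label{An}
(A_n)_{i,i}\le\kappa,\qquad\mathbf 1^*A_n\mathbf 1\le\kappa N,\qquad|(A_n^\circ)_{i,k}|\le\kappa(1-1/\kappa)^n .
\end{equation}
For $u,v\in\LL(\mathbb T)$, write $U_t:=(\chi u)(Y_t)$ and $V_t:=(\chi v)(Y_t)$. Define the symmetric operator $\bG_n$ by
\[
\langle u,\bG_nv\rangle:=\frac1N\int_0^TU_t^*A_n^\circ V_tdt .
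\]
Since $\widehat\ell\lesssim w$,
\begin{equation}\label{occ}
\frac1N\int_0^T|U_t|^2dt\lesssim\|u\|^2 .
\end{equation}
So $\|\bG_n\|_\op\lesssim N(1-1/\kappa)^n$. For $n_0:=2\kappa^2$ we have $\|\bG_{n_0}\|_\op\lesssim1/N$. Let $\omega:=1+\max_{n\le n_0}\|\bG_n\|_\op<\infty$.

\medskip\noindent{\bf Step 2.} Let $u,v$ be trigonometric polynomials. On $D$,
\[
\tfrac12(\chi u)''+\mu(\chi u)'=\chi(\tfrac12u''+a_1u'+a_0u),\qquad(\chi u)'=\chi(u'+a_2u),
\]
with functions $a_j$ such that $|a_j|\lesssim1$. Apply It\^o's formula to $N^{-1}U_t^*A_n^\circ V_t$. The covariation of $Y^i$ and $Y^k$ multiplies the entry $(i,k)$ by $R_{i,k}$, so it turns $A_n^\circ$ into $A_{n+1}^\circ$. We obtain
\begin{equation}\label{rec}
-\tfrac12\langle u'',\bG_nv\rangle-\tfrac12\langle u,\bG_nv''\rangle=\langle u',\bG_{n+1}v'\rangle+E_n(u,v)+\rho_n(u,v),
\end{equation}
where
\begin{gather*}
E_n(u,v):=M_n(u,v)+M_n(v,u)-\frac1N\big[U_t^*A_n^\circ V_t\big]_{t=0}^{t=T},\\
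M_n(u,v):=\frac1N\sum_i\int_0^T(\chi u)'(Y_t^i)(A_n^\circ V_t)_idB_t^i,
\end{gather*}
and $\rho_n$ collects the terms containing some $a_j$. With $\|.\|_{(r)}$ the norm of the Sobolev space $H^r(\mathbb T)$, for $n<n_0$,
\begin{equation}\label{rho}
|\rho_n(u,v)|\lesssim\omega\big(\|u\|_{(1)}\|v\|+\|u\|\|v\|_{(1)}\big).
\end{equation}

\medskip\noindent{\bf Step 3.} We claim that w.h.p., for all $n<n_0$, all $k\ge0$, and all $u,v$ of norm $1$ with angular frequencies at most $K:=2^k$,
\begin{equation}\label{claim}
|\langle u,\bG_nv\rangle|\lesssim(1+k)^6K,\qquad|E_n(u,v)|\lesssim(1+k)^4K^{3/2}\sqrt\omega .
\end{equation}

{\it A bound at a fixed time.} Fix $t$, $x\ge\kappa$, a matrix $S\in\{A_n,\mathbf I\}$ and a function $e$ with $|e|\le1$. Let $\mathbf u:=(\chi e)(Y_t)$, and let $G\sim\mathcal N(0,S)$ be independent of the paths. By (\ref{An}), outside an event of probability $Ce^{-x}$, we have $\max_iG_i^2\le4\kappa x$ and $(\mathbf 1^*G)^2\le2\kappa Nx$. Fix such a $G$. The $Y^i$ have the same law, so by (\ref{chi2}) the mean of $G^*\mathbf u$ is $\lesssim\sqrt{Nx}$ in absolute value. The terms of this sum are $\lesssim\sqrt{Nx}$, and their second moments add up to $\lesssim Nx$. By Lemma \ref{Ldev}(i), $|G^*\mathbf u|\lesssim\sqrt{Nx^3}$ outside an event of probability $Ce^{-x}$. On the other hand, given $\mathbf u$, we have $|G^*\mathbf u|^2\ge\mathbf u^*S\mathbf u$ with probability at least $1/4$. Hence
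\begin{equation}\label{fixed}
\PP(\mathbf u^*S\mathbf u>\theta N)\le Ce^{-x},\qquad\theta:=C\kappa^cx^3 .
\end{equation}

{\it Good times.} Take $x=(\kappa+k)^2$, so that $\theta\lesssim(1+k)^6$. Let $e_1,\dots,e_d$ be the real orthonormal trigonometric basis for frequencies at most $K$; then $d\le C\kappa K$ and $|e_l|\le1$. Call $t$ {\it good} if
\[
|\chi(Y_t)|^2\le\theta N\qquad\text{and}\qquad(\chi e_l)(Y_t)^*A_n(\chi e_l)(Y_t)\le\theta N\quad\text{for all }l .
\]
By (\ref{fixed}), Fubini's theorem and Markov's inequality, outside an event of probability $Cde^{-x/2}$, the times $0$ and $T$ are good and the bad times have Lebesgue measure at most $e^{-x/2}$. All the integrands below are deterministically bounded by $C(NK)^c$. So bad times contribute at most $C$ to each time integral.

At a good time, the Cauchy-Schwarz inequality in the basis $(e_l)$ gives $U_t^*A_nU_t\le d\theta N$ and $|U_t|^2\le d\theta N$, and likewise for $V_t$. Thus $N^{-1}|U_t^*A_n^\circ V_t|\lesssim\theta K$. This proves the first part of (\ref{claim}), and bounds the boundary term of $E_n$.

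{\it The martingale.} The matrix $\mathbf M:=(M_n(e_j,e_l))_{j,l}$ has the form of Lemma \ref{Ldev}(ii), with $\mathbf H^i=N^{-1}\mathbf a_i\mathbf z_i^*$ and
\[
\mathbf a_i:=\big((\chi e_j)'(Y_t^i)\big)_j,\qquad\mathbf z_i:=\big((A_n^\circ(\chi e_l)(Y_t))_i\big)_l .
\]
Since $A_n$ is nonnegative, every vector $\mathbf v$ satisfies
\begin{equation}\label{row}
(A_n^\circ\mathbf v)_i^2\le2\kappa\,\mathbf v^*A_n\mathbf v+2\kappa^2|\mathbf v|^2 .
\end{equation}
So at good times $|\mathbf z_i|^2\lesssim\theta KN$ for each $i$, and $\sum_i|\mathbf a_i|^2\lesssim K^3|\chi(Y_t)|^2\le\theta K^3N$. By (\ref{occ}), the quadratic form of $\sum_i\int\mathbf H^i\mathbf H^{i*}dt$ at $u$ is
\[
\frac1{N^2}\sum_i\int_0^T|\mathbf z_i|^2(\chi u)'(Y_t^i)^2dt\lesssim1+\theta K\|u'+a_2u\|^2\lesssim\theta K^3 .
\]
By (\ref{row}), (\ref{occ}) and the definition of $\omega$, that of $\sum_i\int\mathbf H^{i*}\mathbf H^idt$ at $v$ is
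\[
\frac1{N^2}\sum_i\int_0^T|\mathbf a_i|^2(A_n^\circ V_t)_i^2dt\lesssim1+\frac{\theta K^3}N\int_0^T(V_t^*A_nV_t+|V_t|^2)dt\lesssim\theta K^3\omega .
\]
Apply Lemma \ref{Ldev}(ii) with $s=1,2,4,\dots$, up to the deterministic bound $C(NK)^c$ on $\Upsilon$. Outside an event of probability $C(\kappa+k)de^{-x}$,
\[
\|\mathbf M\|_\op\le2\sqrt{\kappa x(1+\Upsilon)}\lesssim(1+k)^4K^{3/2}\sqrt\omega .
\]
The exceptional probabilities, summed over $k\ge0$ and $n<n_0$, are at most $Ce^{-\kappa^2/C}$. This proves (\ref{claim}).

\medskip\noindent{\bf Step 4.} Let $\alpha:=1/2-1/\kappa$, $s_0\in(0,1]$, and let $u_s:=e^{s\partial^2/2}u$ be the heat flow on $\mathbb T$. Apply (\ref{rec}) to $(u_s,v_s)$ and integrate over $s\in[0,s_0]$. This gives $\bG_n=\Phi(\bG_{n+1})+\mathbf D_n$, where
\[
\langle u,\Phi(\bG)v\rangle:=\int_0^{s_0}\langle u_s',\bG v_s'\rangle ds,\qquad
\langle u,\mathbf D_nv\rangle:=\langle u_{s_0},\bG_nv_{s_0}\rangle+\int_0^{s_0}(E_n+\rho_n)(u_s,v_s)ds .
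\]
By Parseval's identity, $\int_0^\infty\|u_s'\|_{(r)}^2ds\le\|u\|_{(r)}^2$ for every $r$. So $\Phi$ increases neither the norm $\LL\to\LL$ nor the norm $H^{-\alpha}\to\LL$. It matters that the constant is exactly $1$, since $\Phi$ is iterated $n_0$ times.

To bound $\mathbf D_n$, split $u$ and $v$ according to the frequency ranges $[0,1]$ and $(2^{k-1},2^k]$, $k\ge1$. For $s\le1$, the $k$-th pieces of $u_s$ and $v_s$ have norms at most $Ce^{-s4^k/8}\|u\|$ and $C2^{k\alpha}e^{-s4^k/8}\|v\|_{(-\alpha)}$. There are $2k+1$ pairs of pieces whose larger index is $k$. Normalize $\|u\|=\|v\|_{(-\alpha)}=1$. Then (\ref{claim}) gives
\begin{gather*}
|\langle u_{s_0},\bG_nv_{s_0}\rangle|\lesssim\sum_k(1+k)^72^{3k/2}e^{-s_04^k/8}\le\frac C{s_0},\\
\int_0^{s_0}|E_n(u_s,v_s)|ds\lesssim\sqrt\omega\sum_k(1+k)^52^{k(3/2+\alpha-2)}\le C\kappa^6\sqrt\omega .
\end{gather*}
By (\ref{rho}) and the smoothing bounds of the heat flow, $|\rho_n(u_s,v_s)|\lesssim\omega s^{-(1+\alpha)/2}\le\omega s^{-3/4}$. Hence, uniformly in $s_0$,
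\[
\|\mathbf D_n\|_\op\le\|\mathbf D_n\|_{H^{-\alpha}\to\LL}\lesssim s_0^{-1}+\sqrt\omega+s_0^{1/4}\omega .
\]
Now
\[
\bG_n=\Phi^{n_0-n}(\bG_{n_0})+\sum_{j=0}^{n_0-n-1}\Phi^j(\mathbf D_{n+j}),
\]
so $\omega\le C\kappa^c(s_0^{-1}+\sqrt\omega+s_0^{1/4}\omega)$. The choice $s_0=(2C\kappa^c)^{-4}$ gives $\omega\lesssim1$. The same identity with $n=0$ then yields
\begin{equation}\label{gain}
|\langle u,\bG_0v\rangle|\lesssim\|u\|\big(\|v\|_{(-\alpha)}+\|v\|/N\big),\qquad\forall u,v\in\LL(\mathbb T).
\end{equation}

\medskip\noindent{\bf Step 5 (conclusion).} Take $u=h_1/\chi$ and $v=h_2/\chi$ on $D$, and zero on the rest of $\mathbb T$. Then (\ref{gain}) proves the first bound, and hence the second one when $\delta>\kappa^{-7}$.

If $\delta\le\kappa^{-7}$, then $\chi$ varies by a bounded factor on each $\delta$-cell $J$. When $\int_Jh_2=0$, Poincar\'e's inequality gives, for $\psi\in H^1$,
\[
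\Big|\int_Jv\psi\Big|\le\delta\|h_2\|_{\LL(J)}\|(\psi/\chi)'\|_{\LL(J)}\lesssim\delta\|v\|_{\LL(J)}\|\psi\|_{H^1(J)} .
\]
So $\|v\|_{(-1)}\lesssim\delta\|v\|$, and $\|v\|_{(-\alpha)}\lesssim\delta^\alpha\|v\|$ by interpolation. Since $\delta^{-1/\kappa}\le e$ for $\delta\ge1/N$, the second bound follows from (\ref{gain}).\qed

\subsubsection{Proof of Lemma \ref{Lexp}}

{\bf Step 1: choice of $q$.} The exponents in Lemmas \ref{Lone}, \ref{Lloc} and \ref{Loff} do not depend on $q$. Moreover $w\le\varpi$ and $\sqrt{w/N}\le\kappa^{-q/2}\varpi$. So we can fix a numerical $q$ such that, w.h.p.,
\begin{equation}\label{small}
|\widehat\ell-\ell|\vee|\widehat\ell_A-\ell|\le\eps\varpi,\qquad\sup_J\varpi\le(1+\eps)\inf_J\varpi,\qquad|\Gamma(h_1,h_2)|\le\eps\|h_1\|_\varpi\|h_2\|_\varpi
\end{equation}
for all $\delta_0$-cells $J$ and all $h_1,h_2$ with $\Pi h_2=0$. From now on, exponents may depend on this $q$. For $\delta\le\delta_0$, the operators $\Pi_\delta$ and $1-\Pi_\delta$ have norm at most $1+\eps$ on $\LL(\varpi)$. Likewise, $P$ has norm at most $1+\eps$ on $\LL(dy)$.

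Let $\phi\in\mathcal V$ and $h=\phi-\Pi\phi$. Since $ARA\preccurlyeq(N/N_W)A$,
\[
N_W\langle\xi(\phi)\rangle\le\int h^2\widehat\ell_A+\Gamma(h,h),
\]
with equality if $W=R^{-1}$. With (\ref{small}), this proves (\ref{bracket}) and (\ref{bracketlow}).

\medskip\noindent{\bf Step 2: the error equation.} Put $\widehat\varpi:=\widehat\ell_A+\lambda$. The bilinear form of the system (\ref{system}) is
\[
H(\phi,h):=\int\phi h\widehat\varpi+H'(\phi,h),\qquad H'(\phi,h):=\int(\Pi\phi)h(\widehat\ell-\widehat\ell_A)+\Gamma(\phi-\Pi\phi,h).
\]
By (\ref{small}), $|H(\phi,h)-\langle\phi,h\rangle_\varpi|\le\frac12\|\phi\|_\varpi\|h\|_\varpi$. So the system has a unique solution. We call it $\widehat g$ and check below that it is not truncated. With $\xi_0(\phi):=N^{-1}\int_0^T(\Pi\phi)(Y_t)^*dB_t$, it satisfies
\begin{equation}\label{error}
H(\phi,\widehat g-g)=\xi(\phi)+\xi_0(\phi)-\lambda\int\phi g,\qquad\forall\phi\in\mathcal V .
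\end{equation}
The brackets of $\xi(\phi)$ and $\xi_0(\phi)$ are at most $C\kappa\|\phi\|_\varpi^2/N$. By Lemma \ref{Ldev}(iii), w.h.p.,
\begin{equation}\label{cells}
|\xi(\mathbf 1_J)|+|\xi_0(\mathbf 1_J)|\lesssim N^{-1/2}\|\mathbf 1_J\|_\varpi\quad\text{for all $\delta$-cells $J$ with }\delta_1\le\delta\le\delta_0 .
\end{equation}
As $\xi_0(\phi)=\xi_0(\Pi\phi)$ and the number of $\delta_0$-cells is $\lesssim1$, we get $|\xi_0(\phi)|\lesssim N^{-1/2}\|\phi\|_\varpi$.

On $D$ we have $|g|+|g'|\le C\kappa$. Therefore $\lambda|\int\phi g|\le\sqrt\lambda\|g\mathbf 1_D\|\|\phi\|_\varpi\lesssim N^{-1/2}\|\phi\|_\varpi$, and $g_1:=\Pi_{\delta_1}g$ satisfies $\|g-g_1\|_\varpi\lesssim N^{-1/2}$.

\medskip\noindent{\bf Step 3: the leading term.} For dyadic $\delta\in[\delta_1,\delta_0]$, let $\eta_\delta$ be the step function equal to $\xi(\mathbf 1_J)/\int_J\widehat\varpi$ on each $\delta$-cell $J$. Put $\eta:=\eta_{\delta_1}$. Then $\eta_{\delta_0}=0$, and $\int\phi\eta\widehat\varpi=\xi(\phi)$ for $\phi\in\mathcal V$. By (\ref{cells}), $\|\eta_\delta\|_\varpi\lesssim(N\delta)^{-1/2}$; in particular $\|\eta\|_\varpi\lesssim N^{-1/4}$. We show that nevertheless
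\begin{equation}\label{cancel}
|H'(\phi,\eta)|\lesssim N^{-1/2}\|\phi\|_\varpi .
\end{equation}

The function $\eta$ is the sum of at most $C\kappa$ differences $d_\delta:=\eta_{\delta/2}-\eta_\delta$, and $\sqrt\delta\|d_\delta\|_\varpi\lesssim N^{-1/2}$. On each $\delta$-cell $J$ we have $\int_Jd_\delta\widehat\varpi=0$, so for every bounded $\psi$,
\[
\Big|\int_Jd_\delta\psi\widehat\varpi\Big|\le(\osc_J\psi)\int_J|d_\delta|\widehat\varpi .
\]
We use this twice, with the oscillation bounds of Lemma \ref{Lloc}. The choice $\psi=(\widehat\ell-\widehat\ell_A)/\widehat\varpi$ gives, since $\Pi\phi$ is constant on $J$,
\[
\Big|\int(\Pi\phi)d_\delta(\widehat\ell-\widehat\ell_A)\Big|\lesssim\sqrt\delta\|d_\delta\|_\varpi\|\phi\|_\varpi .
\]
The choice $\psi=1/\widehat\varpi$ gives $\|\Pi_\delta d_\delta\|_\varpi\lesssim\sqrt\delta\|d_\delta\|_\varpi$. Apply the first bound of Lemma \ref{Loff} to $\Pi_\delta d_\delta$, and the second one to $d_\delta-\Pi_\delta d_\delta$. We get $|\Gamma(\phi-\Pi\phi,d_\delta)|\lesssim\sqrt\delta\|d_\delta\|_\varpi\|\phi\|_\varpi$. Summing over $\delta$ proves (\ref{cancel}).

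\medskip\noindent{\bf Step 4 (conclusion).} By (\ref{error}), the function $r:=\widehat g-g_1-\eta\in\mathcal V$ satisfies
\[
H(\phi,r)=H(\phi,g-g_1)+\xi_0(\phi)-\lambda\int\phi g-H'(\phi,\eta).
\]
Each term on the right is $\lesssim N^{-1/2}\|\phi\|_\varpi$ in absolute value. Taking $\phi=r$ gives $\|r\|_\varpi\lesssim N^{-1/2}$. So $\|\widehat g-g-\eta\|_\varpi\lesssim N^{-1/2}$ and $\|\widehat g-g\|_\varpi\lesssim N^{-1/4}$. Also $\|\widehat g\|_\infty\le\|\widehat g\|_\varpi/\sqrt{\lambda\delta_1}\lesssim N^{3/4}$, so there is no truncation. Finally,
\[
|\langle\phi,\eta\rangle_\varpi-\nu(\phi)|=\Big|\int(P\phi)\eta(\varpi-\widehat\varpi)\Big|\lesssim N^{-1/2}\|P\phi\|\|\eta\|_\varpi\lesssim N^{-3/4}\|\phi\|,
\]
which proves (\ref{expansion}).\qed

\subsection{Proof of Theorem \ref{T2}}

W.h.p., (\ref{norms}) holds, and (\ref{chi}) holds for all $m\le N$ such that $\|\mathbf\Psi_m^{-1}\|_\op\le\sqrt N$. Let $\|\tau\|=1$. By (\ref{norms}), $\|\tau\|_{f_T}^2\ge4N^{-1/2}$ implies $\|\tau\|_N^2\ge2N^{-1/2}$, which in turn implies $\|\tau\|_{f_T}^2\ge N^{-1/2}$. So $\mathcal M_N\subset\widehat{\mathcal M}_N$, and $\Delta_m^2\le2\mathfrak sm+C\kappa^c/N$ for all $m\in\widehat{\mathcal M}_N$.

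Let $m\in\mathcal M_N$ and $\tau\in\mathcal S_m$. Since $\gamma_N(\widehat b_m)=-\|\widehat b_m\|_N^2$, the definition of $\widehat m$ gives
\[
\|\widehat b_{\widehat m}-b_I\|_N^2\le\|\tau-b_I\|_N^2+2\langle\widehat b_{\widehat m}-\tau,\overline b-b\rangle_N+8\mathfrak s(m-\widehat m).
\]
The middle term is at most
\[
\tfrac14\|\widehat b_{\widehat m}-\tau\|_N^2+4\Delta_{m\vee\widehat m}^2\le\tfrac12\|\widehat b_{\widehat m}-b_I\|_N^2+\tfrac12\|\tau-b_I\|_N^2+8\mathfrak s(m+\widehat m)+C\kappa^c/N .
\]
Hence $\|\widehat b_{\widehat m}-b_I\|_N^2\le3\|\tau-b_I\|_N^2+32\mathfrak sm+C\kappa^c/N$, and we take expectations.\qed

\subsection{Proof of Theorem \ref{T3}}

Constants may now also depend on $x_0$, $\beta$ and $Q$. For large $N$, $F(I)\subset D$. By Lemma \ref{Lone}, $v_b$ on $I$ and $\varpi$ on $F(I)$ are Lipschitz, bounded, and bounded away from zero, uniformly in $b$. Write $\mathfrak V=\mathfrak V(b)$ and define the real number $m=m(b)$ by
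\begin{equation}\label{mstar}
\frac{\mathfrak V}{N_W}\cdot\frac{\beta\,m^{2\beta+1}}{(\beta+1)(2\beta+1)}=Q,\qquad\text{so that}\qquad r_N(b)=\frac{\mathfrak V\,m}{N_W}\cdot\frac\beta{\beta+1}.
\end{equation}

\subsubsection{The upper bound}

{\bf Step 1: a sequence model.} Let $\theta_j:=\langle b,\varphi_j\rangle$, $\phi_j:=\varpi^{-1}\cdot(\sigma^2\varphi_j)\circ F^{-1}$ and $\zeta_j:=\nu(\phi_j)$. Then $y_j-\theta_j=\langle\phi_j,\widehat g-g\rangle_\varpi$. Applying (\ref{expansion}) to linear combinations of the $\phi_j$, we get w.h.p.
\begin{equation}\label{seq}
\sum_j(y_j-\theta_j-\zeta_j)^2\lesssim1/N .
\end{equation}
By (\ref{bracket}), the bracket of $\zeta_\Lambda=(\zeta_j)_{j\in\Lambda}$ is at most
\[
\Sigma_\Lambda:=\frac{1+C\eps}{N_W}\Big(\int_0^1\varphi_j\varphi_lv_b\Big)_{j,l\in\Lambda},\qquad\text{and}\qquad\|\Sigma_\Lambda\|_\op\le\frac C{N_W}.
\]
Since $\int\varphi_j^2v_b=\mathfrak V+O(1/j)$, we have $\tr\Sigma_\Lambda=(1+O(\eps))S_\Lambda$, where $S_\Lambda:=|\Lambda|\mathfrak V/N_W$.

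Let $j$ belong to a block. The function $\phi_j$ is bounded, and $Cj$-Lipschitz apart from two jumps. So $\|P\phi_j-\phi_j\|\le C(j\delta_1+\sqrt{\delta_1})\le C\eps$. An integration by parts in the variable $x$ gives $|\int_J\phi_j|\le C/j$ on any interval $J$, so $\|\Pi\phi_j\|\le C/(j\delta_0)\le C\eps$. By (\ref{bracketlow}), $N_W\langle\zeta_j\rangle\ge\mathfrak V-C\eps$.

As $|\Lambda|\ge\kappa^6$, Lemma \ref{Ldev}(iii) shows that, w.h.p., on every block,
\begin{equation}\label{block}
|\zeta_\Lambda|^2=(1+O(\kappa^{-2}))S_\Lambda,\qquad|\theta_\Lambda^*\zeta_\Lambda|\le C\kappa^{-2}|\theta_\Lambda|\sqrt{S_\Lambda}.
\end{equation}
It also gives $\sum_{j<j_0}\zeta_j^2\lesssim1/N$. By Lemma \ref{Lloc}, $\widehat{\mathfrak V}=(1+O(\eps))\mathfrak V$ w.h.p.

\medskip\noindent{\bf Step 2: shrinkage.} For any $S>0$, the map $y\mapsto(1-S/|y|^2)_+y$ is $2$-Lipschitz. By (\ref{seq}), replacing $y_j$ by $\theta_j+\zeta_j$ moves $\widetilde b$ by $\lesssim N^{-1/2}$ in norm. We make this replacement.

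Fix a block and put $t:=|\theta_\Lambda|^2/S_\Lambda$. By (\ref{block}), the shrinkage factor is $1-a$, with $1/(1+t)\le a\le(1+2/\kappa)/(1+t)$. The loss on the block is therefore
\[
|(1-a)\zeta_\Lambda-a\theta_\Lambda|^2\le\Big(1+\frac C\kappa\Big)\frac{tS_\Lambda}{1+t}=\Big(1+\frac C\kappa\Big)\min_{z\in\mathbb R}\big\{(1-z)^2|\theta_\Lambda|^2+z^2S_\Lambda\big\}.
\]
Choose $z=(1-(\min\Lambda/m)^\beta)_+$. Since $\max\Lambda\le(1+1/\kappa)\min\Lambda$, the sum over the blocks is at most
\[
\Big(1+\frac C\kappa\Big)\Big(Qm^{-2\beta}+\frac{\mathfrak V\,m}{N_W}\int_0^1(1-u^\beta)^2du\Big)=\Big(1+\frac C\kappa\Big)r_N(b).
\]
The indices $j<j_0$ contribute $\lesssim1/N$, and those beyond the last block contribute at most $Q\kappa^8/N$. So, w.h.p.,
\[
\|\widetilde b-b_I\|\le\sqrt{(1+C/\kappa)r_N(b)}+C\kappa^cN^{-1/2}.
\]
We square this using $(a+a')^2\le(1+1/\kappa)a^2+(1+\kappa)a'^2$. Since $\|\widetilde b\|\le\mathfrak mN$ always, the first assertion follows.

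\subsubsection{The lower bound}

We use the van Trees inequality, following the approach of Gill and Levit \cite{GL}. The new point is the bound on the information in Step 2.

\medskip\noindent{\bf Step 1: the prior.} Let $v_0$, $\mathfrak V$ and $m$ correspond to $b=0$, and fix $\iota\in(0,1/2)$. Constants may depend on $\iota$, except in $O(\iota)$. Choose $\psi\in C_c^\infty((0,1))$ with $\psi^2\le v_0$ and $(1-\iota)\mathfrak V\le\|\psi\|^2<\mathfrak V$. Let $\omega_j$ be i.i.d., with a smooth, even, compactly supported density, variance at most $1$ and Fisher information at most $1+\iota$. A smoothly truncated and rescaled Gaussian density is suitable. Put
\[
b_\vartheta:=\psi\sum_{\iota m\le j<m}\vartheta_j\varphi_j,\qquad\vartheta_j:=t_j\omega_j,\qquad t_j^2:=\frac{(m/j)^\beta-1}{N_W}.
\]
On the support of the prior, $\|b_\vartheta\|_\infty\le Cm^{1/2-\beta}\to0$. Girsanov's theorem for one path and $\E(L^1(y)^2)\le C$ show that $\ell$ differs by at most $C\|b_\vartheta\|_\infty$ from its value for $b=0$. So $v_{b_\vartheta}/v_0\to1$ on $I$ and $r_N(b_\vartheta)/r_N(0)\to1$, uniformly.

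We check that $b_\vartheta\in\mathcal B(\beta,Q)$ with probability tending to $1$. The supremum of a trigonometric polynomial of degree at most $m$ is at most twice its maximum on a grid of $Cm$ points. So Hoeffding's inequality gives $\|b_\vartheta'\|_\infty=O_\PP(m^{1-\beta}\sqrt{\log m})$, which tends to $0$.

Next, for $j,l\ge1$ we have $\langle\psi\varphi_j,\varphi_l\rangle=\psi_{l-j}+\psi_{l+j}$. Here $\psi_k:=\int_0^1\psi(x)\cos(\pi kx)dx$ decreases faster than any power, and $\sum_{k\in\mathbb Z}\psi_k^2=\|\psi\|^2$. Hence the matrix of the quadratic form $\vartheta\mapsto\sum_ll^{2\beta}\langle b_\vartheta,\varphi_l\rangle^2$ has diagonal entries $(1+o(1))j^{2\beta}\|\psi\|^2$ and operator norm at most $Cm^{2\beta}$. By (\ref{mstar}), the mean of this form is at most $(1+o(1))Q\|\psi\|^2/\mathfrak V$. Its variance is at most $Cm(m^{2\beta}/N_W)^2=O(1/m)$. So it is below $Q$ with probability tending to $1$.

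\medskip\noindent{\bf Step 2: the information.} By Girsanov's theorem, the log-likelihood is quadratic in $\vartheta$, with a bounded Hessian. For a vector $a$, let $u:=(\sigma^{-1}\psi\sum_ja_j\varphi_j)\circ F^{-1}$. The Fisher information matrix satisfies
\[
a^*\mathcal I(\vartheta)a=\E_\vartheta\int_0^Tu(Y_t)^*R^{-1}u(Y_t)dt=N_W\Big(\int_0^1\frac{\psi^2}{v_{b_\vartheta}}\Big(\sum_ja_j\varphi_j\Big)^2+\E_\vartheta\Gamma(u,u)\Big).
\]
The first term in the parentheses is at most $(1+o(1))|a|^2$.

For the second one, an integration by parts gives $|\int_Ju|\le C\sum_j|a_j|/j\le C|a|/\sqrt m$ on any interval $J$. Take a dyadic $\delta$ of order $N^{-1/(8\beta+4)}$. Since $N_W\ge N$, we get $\|\Pi_\delta u\|\le C|a|/(\delta\sqrt m)\le C\delta|a|$. Lemma \ref{Loff} applies uniformly in $\vartheta$, because $\|b_\vartheta\|_\infty\le1$ for large $N$. Applied to $\Pi_\delta u$ and $u-\Pi_\delta u$, it gives $|\Gamma(u,u)|\lesssim\sqrt\delta|a|^2$ w.h.p., and this is $o(|a|^2)$ because $\kappa=N^{o(1)}$. On the complementary event we use $|\Gamma(u,u)|\le2N\int u^2\widehat\ell$ and $\E(\widehat\ell(y)^2)\le C$, which gives a contribution of at most $CNe^{-\kappa^2/C}|a|^2$. Hence, uniformly on the support of the prior,
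\[
\mathcal I(\vartheta)\preccurlyeq(1+o(1))N_W\mathbf I .
\]

\medskip\noindent{\bf Step 3 (conclusion).} Projecting an estimator on the convex hull of the possible $b_\vartheta$ does not increase its loss. So we may assume that $\widehat b=b_{\widehat\vartheta}$, with a loss bounded by $Cm/N_W\le Cr_N(0)$. The parameters with $b_\vartheta\notin\mathcal B(\beta,Q)$ then contribute $o(r_N(0))$ to the Bayes risk.

The matrix van Trees inequality \cite[Theorem 12]{GS} applies to a model which is differentiable in quadratic mean, with a smooth compactly supported prior of finite information $\mathcal I_{\rm prior}$. It states that
\[
\E\big((\widehat\vartheta-\vartheta)(\widehat\vartheta-\vartheta)^*\big)\succcurlyeq(\E\mathcal I(\vartheta)+\mathcal I_{\rm prior})^{-1}.
\]
Here $\mathcal I_{\rm prior}\preccurlyeq(1+\iota)\,{\rm diag}(t_j^{-2})$. Take the trace against the Gram matrix of the $\psi\varphi_j$, whose diagonal entries tend to $\|\psi\|^2$. For large $N$, the Bayes risk is at least
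\[
\frac1{1+\iota}\sum_{\iota m\le j<m}\frac{\|\psi\varphi_j\|^2}{N_W+t_j^{-2}}=\frac{(1+o(1))\|\psi\|^2}{(1+\iota)N_W}\sum_{\iota m\le j<m}\big(1-(j/m)^\beta\big)\ge(1-O(\iota))\,r_N(0).
\]
Letting $N\to\infty$ and then $\iota\to0$ proves the second assertion.

Finally, if $\tr R^{-1}=O(N^a)$ with $a<1+1/(2\beta)$, then $\kappa^c/N=o(r_N(b))$ uniformly in $b$, and the two bounds match.\qed

\end{document}
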